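# The Minimax Sample Complexity of Mean-Variance Optimization over Stationary Policies in a Discounted MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many samples are needed to learn a globally near-optimal stationary policy for the mean-variance criterion in a discounted Markov decision process (MDP). Consider a generative model with $S$ states, $A$ actions and effective horizon $H\gtrsim\log S$. Normalize the return to $[-1,1]$ and give its variance the weight $\lambda\in(0,1]$. For accuracy $\varepsilon\lesssim\lambda/\log S$, the minimax sample complexity is
$$\widetilde\Theta\!\left(\frac{SAH\,(1+\lambda^2S)}{\varepsilon^2}\right).$$
Thus a fixed variance penalty multiplies the risk-neutral cost by the number of states. A variance constraint does the same. More generally, order $S^2AH/\varepsilon^2$ samples are necessary and sufficient, up to logarithms, for every Lipschitz criterion with a non-affine influence function, including CVaR and entropic risk. The quadratic lower bound persists for time-dependent policies unless the influence function is exponential.

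## 1 Introduction

In risk-sensitive reinforcement learning (RL), the expected return is traded against a measure of its variability. The classical choice is the variance (Markowitz, 1952; Sobel, 1982). Actor-critic algorithms for this criterion search over stationary randomized policies (Prashanth and Ghavamzadeh, 2016). Sangadi, Prashanth and Jagannathan (2024) gave a finite-sample analysis of such an algorithm, bounding the gradient of the Lagrangian at its output. Since the Lagrangian is non-convex, this leaves a basic question open: how many samples does it take to solve the mean-variance problem over stationary policies?

In risk-neutral RL the answer is proportional to $SA$, although the transition kernel has $S^2A$ entries (Kearns and Singh, 1999; Azar et al., 2013). We show that this saving disappears in the mean-variance problem.

**Main Contributions.** Our first contribution is the minimax rate $\widetilde\Theta(SAH(1+\lambda^2S)/\varepsilon^2)$ (Theorems 3.1 and 3.2). Up to logarithms, a variance penalty costs no extra samples when $\lambda\le S^{-1/2}$, and dominates the cost above that threshold. The lower bound applies to all adaptive learners with unlimited computation. It therefore covers every actor-critic method that learns a tabular stationary policy from trajectories.

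Our second contribution concerns the variance-constrained problem. Its complexity is $\widetilde\Theta(S^2AH/\varepsilon^2)$, and that many samples are needed just to find an approximately feasible policy (Theorem 3.3).

Our third contribution identifies which criteria behave this way (Theorem 4.1). Among Lipschitz expected utilities, only affine utilities avoid the quadratic lower bound with stationary policies. Only affine and exponential utilities avoid it with time-dependent Markov policies.

**Table 1.** Summary of guarantees. Returns are normalized.

| Paper | Criterion | Policies | Guarantee |
|---|---|---|---|
| Azar et al. (2013); Li et al. (2020) | Mean | Stationary | $\widetilde\Theta(SAH/\varepsilon^2)$ |
| Chávez and Li (2026) | Static risk measures, finite horizon | History-dependent | $\widetilde O(SA\,\mathrm{poly}(\text{horizon})/\varepsilon^2)$ |
| Sangadi et al. (2024) | Mean-variance | Stationary, parameterized | Squared gradient $O(n^{-1/4})$ after $n$ actor steps |
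| **This work** | Mean-variance | Stationary | $\widetilde\Theta(SAH(1+\lambda^2S)/\varepsilon^2)$ |
| **This work** | Variance constraint; entropic risk | Stationary | $\widetilde\Theta(S^2AH/\varepsilon^2)$ |
| **This work** | CVaR; mean-variance with fixed $\lambda$ | Stationary or Markov | $\widetilde\Theta(S^2AH/\varepsilon^2)$ |

**Related Work.**

**Mean-variance MDPs.** Mannor and Tsitsiklis (2013) showed, for finite horizons, that memory can improve the mean-variance trade-off and that planning is NP-hard. Their obstruction is computational, while ours is statistical. Thoppe et al. (2023) proved $\Omega(\varepsilon^{-2})$ lower bounds for estimating the risk of a fixed policy.

**Other risk criteria.** If a policy may remember its accumulated reward, state augmentation restores dynamic programming (Wang et al., 2024), and bounds linear in $S$ are known (Chávez and Li, 2026). Marthe et al. (2023) showed that dynamic programming without augmentation can optimize only the mean and exponential utilities. Theorem 4.1 shows that the same two exceptions govern the sample complexity of all algorithms.

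**Techniques.** Quadratic lower bounds are known for reward-free exploration, where all reward functions must be served at once (Jin et al., 2020). We borrow that paper's tree of actions and paired perturbations, but have one known reward and one criterion. Moment matching comes from functional estimation (Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2018), and our version is close to those used in tolerant testing (Canonne et al., 2022). The upper bound uses the total-variance method of Azar et al. (2013) and a halving argument in the style of John and Nirenberg (1961). The new ingredients are the localization of mean-variance optima (Lemma 7.5) and the symmetry-breaking reduction (Section 8).

## 2 Problem formulation

An MDP has $S$ states, $A\ge2$ actions, a start state $s_0$ and a discount factor $\gamma\in(0,1)$. We put $H=1/(1-\gamma)$. The reward $r(s,a)\in[-1,1]$ is known, and the kernel $P$ is unknown. The normalized return is
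$$G=(1-\gamma)\sum_{t\ge0}\gamma^tr(s_t,a_t)\in[-1,1].$$
Let $V^\pi(s)$ and $\Lambda^\pi(s)$ be its mean and variance under a policy $\pi$ started at $s$. Let $F^\pi$ be its law from $s_0$. We write $V^*$ for the optimal risk-neutral value function, and $\pi^*$ for a stationary policy attaining it.

The class $\Pi_{\rm st}$ consists of the stationary randomized policies $\pi(a|s)$. The class $\Pi_{\rm Mk}$ consists of the time-dependent Markov policies $\pi_t(a|s)$. The variance-constrained problem is
$$\max_{\pi\in\Pi_{\rm st}}V^\pi(s_0)\quad\text{subject to}\quad\Lambda^\pi(s_0)\le\Lambda_0. \tag{1}$$
Its Lagrangian relaxation, after rescaling, is to maximize
$$J_\lambda(\pi)=(1-\lambda)V^\pi(s_0)-\lambda\Lambda^\pi(s_0),\qquad\lambda\in(0,1]. \tag{2}$$

A *criterion* is a real function $\rho$ of a law on $[-1,1]$, and we write $\rho(\pi)=\rho(F^\pi)$. A learner adaptively queries pairs $(s,a)$ and receives independent samples from $P(\cdot|s,a)$. Let $N(\rho,\Pi,\varepsilon)$ be the smallest query budget with which some learner, on every such MDP, returns $\hat\pi\in\Pi$ satisfying
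$$\rho(\hat\pi)\ge\sup_{\pi\in\Pi}\rho(\pi)-\varepsilon$$
with probability at least $2/3$.

Throughout, $\|\cdot\|$ is the supremum norm, $\mathrm{TV}\in[0,1]$ is total variation distance, and $W_1$ is the Wasserstein distance.

## 3 Mean-variance optimization

**Basic algorithm.** The learner optimizes the empirical objective over policies that are nearly risk-neutral optimal at every state. Hats denote quantities in the empirical MDP.

> **Algorithm 1: Localized empirical optimization**
>
> **Input:** sample size $n$, radius $\Delta$.
>
> 1. Query each pair $n$ times and form the empirical kernel $\hat P$.
> 2. Set $\hat\Pi=\{\pi\in\Pi_{\rm st}:\|\hat V^*-\hat V^\pi\|\le2\Delta\}$.
>
> **Output:** a maximizer $\hat\pi$ of $\hat J_\lambda$ over $\hat\Pi$.

**Main results.**

**Theorem 3.1 (Upper bound).** *Let $0<\varepsilon\le\lambda\le1$ and $\delta\in(0,1)$. Set $\iota=\log(4SA/\delta)$ and $\Delta=32\lambda\lceil\log_2(32\lambda/\varepsilon)\rceil$. If*
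$$n\ge2\cdot10^6\,\frac{H\,(\iota+(S+\iota)\Delta^2)}{\varepsilon^2},$$
*then, with probability at least $1-\delta$, Algorithm 1 returns $\hat\pi$ with $J_\lambda(\hat\pi)\ge\max_{\Pi_{\rm st}}J_\lambda-\varepsilon$. It uses $SAn$ samples.*

**Theorem 3.2 (Lower bound).** *There are absolute constants $c,C>0$ such that, whenever $S\ge C$, $H\ge C\log S$, $\lambda\in(0,1]$ and $\varepsilon\le c\lambda/\log S$,*
$$N(J_\lambda,\Pi_{\rm st},\varepsilon)\ge c\,\frac{SAH}{\varepsilon^2}\left(1+\frac{\lambda^2S}{\log S}\right).$$

**Theorem 3.3 (Variance constraint).**

*(i) Suppose (1) is feasible, and let $\iota$ be as above. With $\lceil256H(S+\iota)/\varepsilon^2\rceil$ samples per pair, one can find, with probability at least $1-\delta$, a stationary policy whose variance is at most $\Lambda_0+\varepsilon$ and whose mean is at least the optimum of (1) minus $\varepsilon$.*

*(ii) Under the conditions of Theorem 3.2 with $\lambda=1$, there is a threshold $\Lambda_0$ with the following property. Suppose a learner returns, on every feasible instance and with probability at least $2/3$, a stationary policy of variance at most $\Lambda_0+\varepsilon$. Then its budget is at least $cS^2AH/(\varepsilon^2\log S)$.*

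**Remark 1 (Unnormalized units).** Suppose the objective is the mean of $\sum_t\gamma^tr(s_t,a_t)$ minus $\lambda'$ times its variance, as in Sangadi et al. (2024), with accuracy $\varepsilon'$. Then $\lambda=\lambda'H/(1+\lambda'H)$ and $\varepsilon=\varepsilon'/(H+\lambda'H^2)$. The rate becomes
$$\widetilde\Theta\!\left(\frac{SAH^3+\lambda'^2S^2AH^5}{\varepsilon'^2}\right).$$

**Remark 2 (Accuracy range).** Some restriction on $\varepsilon/\lambda$ is necessary. If $\varepsilon\ge2\lambda$, a risk-neutral $\varepsilon/2$-optimal policy is $\varepsilon$-optimal for (2). The phenomenon does not require $\varepsilon\to0$, however. For any integer $1\le L\le\lceil\log S\rceil$ and any $\varepsilon\le c\lambda/L$, our proof gives the lower bound $c\lambda^2S^{2-2/L}AH/(L\varepsilon^2)$.

## 4 General risk criteria

Call a continuous $g:[-1,1]\to\mathbb R$ an *influence function* of $\rho$ at a law $F_0$ if, for every $\xi>0$, all $F,F'$ in some $W_1$-neighborhood of $F_0$ satisfy
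$$\Big|\rho(F)-\rho(F')-\int g\,d(F-F')\Big|\le\xi\,\mathrm{TV}(F,F'). \tag{3}$$
Call $g$ *exponential* if $g(x)=c_1+c_2\exp(bx)$ with $bc_2\ne0$.

**Theorem 4.1.** *Suppose $\rho$ has a non-affine influence function $g$ at some law. There are $c,C>0$, depending only on $\rho$, such that the following hold for $S\ge C$, $H\ge C\log S$ and $\varepsilon\le c/\log S$.*

*(i) $N(\rho,\Pi_{\rm st},\varepsilon)\ge cS^2AH/(\varepsilon^2\log S)$.*

*(ii) If $g$ is not exponential, the same lower bound holds for $\Pi_{\rm Mk}$.*

*(iii) If $\rho$ is $W_1$-Lipschitz, then $N(\rho,\Pi,\varepsilon)\le CSAH(S+\log A)/\varepsilon^2$ for both classes.*

**Examples.** Each of the following criteria is $W_1$-Lipschitz.

- *Expected utility.* If $\rho(F)=\int g\,dF$ with $g$ Lipschitz, then (3) holds with zero error.
- *Mean-variance.* Let $g(x)=x-\lambda x^2$, and let $\bar F$ denote the mean of $F$. Then
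$$J_\lambda(F)=\int g\,dF+\lambda(\bar F-\tfrac12)^2-\tfrac\lambda4. \tag{4}$$
Since $|\bar F-\bar F'|\le2\,\mathrm{TV}(F,F')$, this $g$ is an influence function at $\delta_{1/2}$.
- *CVaR at level $\alpha\in(0,1)$.* Here $\rho(F)=\max_{|y|\le1}\int f_y\,dF$, where $f_y(x)=y-(y-x)_+/\alpha$. If $y,y'$ are maximizers for $F,F'$, then $\rho(F)-\rho(F')$ lies between $\int f_{y'}\,d(F-F')$ and $\int f_y\,d(F-F')$. At the uniform law the maximizer $2\alpha-1$ is unique, so maximizers of nearby laws approach it. Hence $f_{2\alpha-1}$ is an influence function. It has a kink, so it is neither affine nor exponential.
- *Entropic risk.* The criterion $b^{-1}\log\mathbb E\exp(bG)$ has the influence function $\exp(bx)/b$ at $\delta_0$.

**Remark 3 (Both exceptions are necessary).** Affine utilities give the risk-neutral problem. For the utility $\pm\exp(bx)$, optimal Markov policies satisfy a multiplicative recursion (Chung and Sobel, 1987):
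$$f_t(s)=\max_a\ \exp\big(b(1-\gamma)\gamma^tr(s,a)\big)\,Pf_{t+1}(s,a).$$
Truncate at $T=O(H\log(1/\varepsilon))$, set $f_T=\pm1$, and use $n$ fresh samples per pair at each stage. Products of the multipliers are at most $\exp|b|$. By Hoeffding's inequality and backward induction, the greedy policy loses $O(T\sqrt{\log(SAT)/n})$ in the truncated problem. So $\widetilde O(SAH^3/\varepsilon^2)$ samples suffice, which is linear in $S$.

## 5 Concluding remarks

We characterized the sample complexity of globally optimal mean-variance control with stationary policies. The quadratic dependence on $S$ extends to a broad class of risk criteria.

The results have three limits. Algorithm 1 is sample-efficient, but we make no claim about its running time. The lower bounds assume $H\gtrsim\log S$ and use absorbing states. They also concern the full tabular policy class, so they are consistent with local guarantees for low-dimensional parameterizations. A natural next question is how much controller memory is needed to recover a rate linear in $S$.

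---

# Supplementary Materials

## 6 Outline of the analysis

**Upper bound.** Estimating the return laws of all policies at once costs a factor $S$. The variance enters (2) with weight $\lambda$, so its cost is $\lambda^2S$. For the mean, the factor $S$ is needed only for the difference $V^*-V^\pi$. We show that some near-optimal policy has $V^*-V^\pi=\widetilde O(\lambda)$ at every state.

**Lower bound.** Under a non-affine criterion, the better of two lotteries depends on the past. We build order $S$ symmetric blocks. Each has two entrances, and a memoryless policy can serve one of them well only at the expense of the other. An optimal policy must favor one entrance in most blocks, and symmetry leaves it free to choose which.

There are order $SA$ actions leading to the entrances, each with an unknown bias. The best value attainable through an action is governed by the $\ell_1$ norm of its bias. Testing that norm takes about $SH/\varepsilon^2$ samples, and the learner must test a constant fraction of the actions.

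## 7 Proof of Theorem 3.1

For a kernel $Q$ and a function $f$ of the state, let $Qf(s,a)$ and $\mathrm{Var}_Qf(s,a)$ be the mean and variance of $f$ under $Q(\cdot|s,a)$. A subscript $\pi$ denotes averaging over $a\sim\pi(\cdot|s)$. Set
$$R_\pi=(I-\gamma P_\pi)^{-1},\qquad\hat R_\pi=(I-\gamma\hat P_\pi)^{-1}.$$
These matrices are nonnegative with row sums $H$. In particular, $\hat R_\pi\sqrt f\le(H\hat R_\pi f)^{1/2}$ for $f\ge0$.

### Step 1: Concentration

Put
$$\kappa=\frac{2(S+\iota)}n,\qquad u=\sqrt{H\kappa},\qquad v=\sqrt{H\iota/n}.$$
Agrawal (2020, Theorem I.3) shows that the empirical law $\hat p$ of $n$ samples from a law $p$ on $S$ points satisfies $\mathbb E\exp(t\,\mathrm{KL}(\hat p\|p))\le(1-t/n)^{-(S-1)}$ for $0\le t<n$. Apply this with $t=n/2$, and apply Bernstein's inequality to the fixed function $V^*$. By a union bound, with probability at least $1-\delta$, every pair satisfies
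$$\mathrm{KL}(\hat P\|P)\le\kappa,\qquad|(\hat P-P)V^*|\le\sqrt{\frac{2\iota\,\mathrm{Var}_PV^*}{n}}+\frac{4\iota}{3n}. \tag{5}$$
We work on this event.

**Lemma 7.1.** *Every $\pi\in\Pi_{\rm Mk}$ satisfies $W_1(\hat F^\pi,F^\pi)\le\sqrt2\,u$ and $|\hat\Lambda^\pi(s_0)-\Lambda^\pi(s_0)|\le4\sqrt2\,u$.*

*Proof.* Let $f$ be 1-Lipschitz. Let $G_t$ be the partial return through time $t$, with $G_{-1}=0$. The increment $f(G_t)-f(G_{t-1})$ is bounded in absolute value by $(1-\gamma)\gamma^t$ and depends only on $(s_0,a_0,\dots,s_t,a_t)$.

By the chain rule, the two laws of this prefix have divergence at most $t\kappa$. Pinsker's and Jensen's inequalities give
$$|\hat{\mathbb E}f(G)-\mathbb Ef(G)|\le\sum_{t\ge0}(1-\gamma)\gamma^t\sqrt{2t\kappa}\le\sqrt{2H\kappa}.$$
The variance equals $\min_{|y|\le1}\mathbb E(G-y)^2$, so it is 4-Lipschitz in $W_1$. ∎

### Step 2: A localized error bound for the mean

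**Lemma 7.2.** *For any kernel $Q$, stationary $\pi$ and function $f$,*
$$\gamma^2(I-\gamma Q_\pi)^{-1}(\mathrm{Var}_Qf)_\pi\le2\|f\|\,(I-\gamma Q_\pi)^{-1}|f-\gamma Q_\pi f|.$$

*Proof.* Let $b=f-\gamma Q_\pi f$. By Jensen's inequality,
$$\gamma^2(\mathrm{Var}_Qf)_\pi\le\gamma^2Q_\pi f^2-(f-b)^2\le-(I-\gamma Q_\pi)f^2+2\|f\||b|.$$
Apply $(I-\gamma Q_\pi)^{-1}$ and drop the term $-f^2$. ∎

**Lemma 7.3.** *If $u\le1$, then $\|\hat R_\pi h-R_\pi h\|\le24u\|R_\pi h\|$ for every stationary $\pi$ and every $h\ge0$.*

*Proof.* Let $f=R_\pi h\ge0$ and $M=\|f\|$. Fix a pair, and let $p,\hat p$ be its true and empirical transition laws. With $f_0=f-\hat pf$,
$$(p-\hat p)f=\sum(\sqrt p-\sqrt{\hat p})^2f_0+2\sum(\sqrt p-\sqrt{\hat p})\sqrt{\hat p}\,f_0.$$
Since $\sum(\sqrt p-\sqrt{\hat p})^2\le\mathrm{KL}(\hat p\|p)$, the Cauchy–Schwarz inequality yields
$$|(\hat P-P)f|\le\kappa M+2\sqrt{\kappa\,\mathrm{Var}_{\hat P}f}. \tag{6}$$
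Let $E=\big\|\gamma\hat R_\pi|(\hat P-P)f|_\pi\big\|$. The identity
$$f-\gamma\hat P_\pi f=h-\gamma(\hat P_\pi-P_\pi)f$$
gives $\|\hat R_\pi h-f\|\le E$. As $h\ge0$, it also gives $\hat R_\pi|f-\gamma\hat P_\pi f|\le M+2E$. By (6) and Lemma 7.2,
$$E\le u^2M+2u\sqrt{2M(M+2E)}\le(9u^2+2\sqrt2\,u)M+E/2.$$
Hence $E\le24uM$. ∎

**Lemma 7.4.** *If $u\le1$, every stationary $\pi$ satisfies*
$$\|\hat V^\pi-V^\pi\|\le19v+24u\|V^*-V^\pi\|.$$

*Proof.* Define $\mathrm{gap}(s,a)=V^*(s)-(1-\gamma)r(s,a)-\gamma PV^*(s,a)\ge0$. The Bellman equations give $V^*-V^\pi=R_\pi\mathrm{gap}_\pi$ and
$$\hat V^\pi-V^\pi=-(\hat R_\pi-R_\pi)\mathrm{gap}_\pi+\gamma\hat R_\pi\big((\hat P-P)V^*\big)_\pi.$$
Lemma 7.3 bounds the first term by $24u\|V^*-V^\pi\|$.

For the second term, note that
$$R_\pi|V^*-\gamma P_\pi V^*|\le1+\|V^*-V^\pi\|\le3.$$
Lemma 7.2 gives $\gamma^2R_\pi(\mathrm{Var}_PV^*)_\pi\le6$. Lemma 7.3 then gives $\gamma^2\hat R_\pi(\mathrm{Var}_PV^*)_\pi\le150$. By (5) and $v\le u\le1$, the second term has norm at most $\sqrt{300}\,v+4v^2/3\le19v$. ∎

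### Step 3: Localizing the optimum

**Lemma 7.5.** *For each integer $k\ge1$, some stationary $\pi'$ satisfies*
$$\|V^*-V^{\pi'}\|\le32\lambda k,\qquad J_\lambda(\pi')\ge\max_{\Pi_{\rm st}}J_\lambda-8\lambda2^{-k}.$$

*Proof.* Let $\pi$ maximize $J_\lambda$ over the compact set $\Pi_{\rm st}$. If $\lambda>1/2$, take $\pi'=\pi$. Assume now that $\lambda\le1/2$.

For $x\ge0$, let $\tau_x$ be the first time at which $(V^*-V^\pi)(s_t)\ge x$. Set $p(x)=\mathbb E^\pi\gamma^{\tau_x}$, starting from $s_0$.

Write $\mathcal T^\pi f=(1-\gamma)r_\pi+\gamma P_\pi f$. By contraction, there is a unique solution of
$$W=\max\{V^*-x,\ \mathcal T^\pi W\}.$$
Let $B=\{s:W(s)=V^*(s)-x\}$. Let $\pi_x$ agree with $\pi^*$ on $B$ and with $\pi$ elsewhere.

On $B$ we have $\mathcal T^{\pi^*}W\ge V^*-\gamma x\ge W$. Off $B$ we have $\mathcal T^\pi W=W$. Thus $\mathcal T^{\pi_x}W\ge W\ge\mathcal T^\pi W$, and iterating gives
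$$V^{\pi_x}\ge W\ge\max\{V^\pi,\ V^*-x\}. \tag{7}$$
Under $\pi$, the process $\gamma^t(W-V^\pi)(s_t)$ is a nonnegative supermartingale. Stopping it at $\tau_y$, for $y>x$, gives
$$V^{\pi_x}(s_0)-V^\pi(s_0)\ge(y-x)\,p(y). \tag{8}$$

By (7), $B\subseteq\{V^*-V^\pi\ge x\}$. We can therefore couple the trajectories of $\pi$ and $\pi_x$ until time $\tau_x$. Their returns $G,G'$ then differ by at most $2\gamma^{\tau_x}$. Consequently,
$$\Lambda^{\pi_x}(s_0)\le\mathbb E(G'-\mathbb EG)^2\le\Lambda^\pi(s_0)+8p(x). \tag{9}$$
Optimality of $\pi$, together with (8) and (9), forces $(1-\lambda)(y-x)p(y)\le8\lambda p(x)$. Hence
$$p(x+32\lambda)\le p(x)/2,$$
and so $p(32\lambda k)\le2^{-k}$. By (7) and (9), $\pi'=\pi_{32\lambda k}$ has both properties. ∎

### Step 4: Completing the proof

The choices in the theorem give $v\le\varepsilon/1000$, $u\Delta\le\varepsilon/1000$ and $\Delta\ge160\lambda\ge160\varepsilon$. In particular, $24u\le1/4$ and $a:=19v\le\Delta/4$.

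Let $d_\pi=\|V^*-V^\pi\|$ and $\hat d_\pi=\|\hat V^*-\hat V^\pi\|$. Lemma 7.4 gives $\|\hat V^\pi-V^\pi\|\le a+d_\pi/4$. Taking $\pi=\pi^*$ shows that $\hat V^*\ge V^*-a$. Therefore
$$d_\pi\le\tfrac43(\hat d_\pi+2a)\quad\text{for all stationary }\pi. \tag{10}$$
An empirically risk-neutral optimal policy thus has $d_\pi\le8a/3$, which implies $\hat V^*\le V^*+2a$.

Take $\pi'$ from Lemma 7.5 with $k=\lceil\log_2(32\lambda/\varepsilon)\rceil$. It is $\varepsilon/4$-optimal and has $d_{\pi'}\le\Delta$. Then $\hat d_{\pi'}\le3a+5\Delta/4\le2\Delta$, so $\pi'\in\hat\Pi$.

By (10), every $\pi\in\hat\Pi$ has $d_\pi\le4\Delta$. For these policies, Lemmas 7.1 and 7.4 give
$$|\hat J_\lambda(\pi)-J_\lambda(\pi)|\le19v+96u\Delta+4\sqrt2\,\lambda u\le\varepsilon/8.$$
Hence $J_\lambda(\hat\pi)\ge J_\lambda(\pi')-\varepsilon/4\ge\max_{\Pi_{\rm st}}J_\lambda-\varepsilon$. ∎

## 8 A general lower bound

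### 8.1 The hard instances

The construction has the following parameters:

- a probability $q\in(0,1)$ and integers $m,M\ge1$;
- finitely supported laws $F_1,Y_0,Y_1$ on $[-1,1]$;
- rewards $z_0,z_1\in[-1,1]$ and target discounts $D_0,D_1\in(0,1]$.

Assume $H\ge M$, and set
$$\omega=\frac MH,\qquad\ell=\lfloor\log_2(S/8)\rfloor,\qquad K=2^\ell A\ge\frac{SA}{16},\qquad d=\Big\lfloor\frac S{2(7+4m)}\Big\rfloor.$$

There are $d$ blocks. Block $j$ has a *chooser* $b_j$, two *waiting states* $w_j^\pm$, two *entrances* $e_j^\pm$, two *decision states* $o_j^\pm$, and four *corridors*. A corridor of type $k\in\{0,1\}$ is a chain of $m$ states with reward $z_k$. At each step, the process advances along the chain with probability $\min\{1,m/(H\log(1/D_k))\}$, read as $1$ if $D_k=1$. Otherwise it stays in place.

Fix an amplitude $\eta\in(0,1]$. The unknown parameter is a matrix $\theta\in[-1,1]^{K\times d}$. A trajectory evolves as follows.

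1. From $s_0$, with probability $1-q$, it moves to an absorbing state whose reward has law $F_1$. Otherwise it takes the *tree route* or the *chooser route*, each with probability $q/2$.
2. On the tree route, actions steer it deterministically down a binary tree of depth $\ell$. It reaches a leaf at time $\ell+1$. The $K$ leaf-action pairs are called *arms*.
3. On the chooser route, it follows a fixed path and reaches a uniformly random chooser $b_j$ at time $\ell$. The action there selects a sign $x$, and the next state is $w_j^x$.
4. Leaves and waiting states are exited with probability $\omega$ at each step, and otherwise repeat. An exit from $w_j^x$ leads to $e_j^x$. An exit through arm $i$ leads to $e_j^x$ with probability $(1+x\eta\theta_{ij})/(2d)$.
5. From $e_j^x$, a fair bit $k$ selects this entrance's corridor of type $k$. That corridor leads to $o_j^{(-1)^kx}$.
6. At a decision state, the action selects $y\in\{0,1\}$. The process moves to an absorbing state whose reward $Y$ has law $Y_y$.

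At a binary choice, action 1 selects the first option and every other action selects the second. Unspecified rewards are zero. For large $S$ the construction uses at most $S$ states, and we pad it with unreachable ones.

Conditionally on taking one of the two routes, let $T_0$ be the time at the entrance and $T$ the time at the decision state. Then
$$G=z_k(\gamma^{T_0+1}-\gamma^T)+\gamma^{T+1}Y. \tag{11}$$
The law of $(k,T_0,T)$ does not depend on the route, the policy or $\theta$. Given $T_0$, the pair $(k,T)$ is independent of the entrance.

For a continuous function $g$, let $U(k,y,T_0,T)$ be the expectation of $g(G)$ over $Y\sim Y_y$ in (11). We impose three conditions, for some scale $\beta>0$.

**(C1)** Any two return laws arising in the construction satisfy (3) with $\xi=\beta/100$.

**(C2)** For some numbers $a_0,a_1$, the variable
$$Z=\max_{y\in\{0,1\}}\big|U(k,y,T_0,T)-a_k-\beta\mathbf 1\{y=k\}\big|$$
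satisfies $\mathbb EZ\le\beta/100$.

**(C3)** Either $\Pi=\Pi_{\rm st}$, or $\Pi=\Pi_{\rm Mk}$ and $D_0=D_1$.

**Proposition 8.1.** *Assume (C1)–(C3). Let $S$ be sufficiently large in terms of $m$ and the support sizes of $F_1,Y_0,Y_1$. For an integer $1\le L\le\lceil\log S\rceil$ and $\varepsilon\le q\beta/(16000L)$,*
$$N(\rho,\Pi,\varepsilon)\ge\frac{c\,q^2\beta^2}{mM}\cdot\frac{S^{2-2/L}AH}{L\varepsilon^2},$$
*where $c>0$ is an absolute constant.*

### 8.2 Three lemmas

The first lemma will be used to verify (C2).

**Lemma 8.2.** *Let $\Xi=(1-\gamma^{T_0+1})+|\gamma^T-D_k|+|\gamma^{T+1}-D_k|$. Given $D_0,D_1$ and $\xi>0$, there are $m,M,C$ such that $H\ge C\log S$ implies $\mathbb E\,\Xi\le\xi$.*

*Proof.* First,
$$\mathbb E(1-\gamma^{T_0+1})\le\frac{\mathbb E(T_0+1)}H=\frac{\ell+2}H+\frac1M.$$
Condition on $k$, and let $X=T-T_0-1$ be the time spent in the corridor. If $D_k=1$, then $X=m$ and $|\gamma^X-D_k|\le m/H$.

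Otherwise put $l=\log(1/D_k)$. For $H\ge m/l$, the variable $X/H$ has mean $l$ and variance at most $l^2/m$. Since $1\le H\log(1/\gamma)\le1/\gamma$,
$$\mathbb E|\gamma^X-D_k|\le\mathbb E|X\log(1/\gamma)-l|\le l/\sqrt m+l(1/\gamma-1).$$
Finally, $\Xi\le3(1-\gamma^{T_0+1})+2|\gamma^X-D_k|+1/H$. Choose $m$ and $M$ large, and then $C$. ∎

**Lemma 8.3.** *Let $\zeta=1/(200L)$. There are symmetric laws $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $L$, such that*
$$\int|x|\,d\nu_0\le\zeta/200,\qquad\zeta/2\le\int|x|\,d\nu_1\le0.505\,\zeta.$$

*Proof.* Let $p$ be an odd polynomial of degree at most $L$, with supremum norm $\|p\|$ on $[-1,1]$. By Bernstein's inequality, the trigonometric polynomial $p(\sin\phi)$ has derivative at most $L\|p\|$ in absolute value. Hence $|p(x)|\le2Lx\|p\|\le\|p\|/100$ on $[0,\zeta]$. The norm is therefore attained on $[\zeta,1]$, and
$$|p(\zeta)|\le\tfrac1{100}\max_{[\zeta,1]}|p|.$$
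The Hahn–Banach and Riesz theorems give a signed measure $\mu=\mu_+-\mu_-$ on $[\zeta,1]$, with $|\mu|([\zeta,1])\le1/100$, such that $p(\zeta)=\int p\,d\mu$ for all these polynomials.

The measures $(\zeta/x)\mu_+$ and $\delta_\zeta+(\zeta/x)\mu_-$ then have equal moments of every positive even order at most $L$. Each has mass at most 2. Halve each measure, put the remaining probability at zero, and attach an independent fair sign. The resulting laws are $\nu_0$ and $\nu_1$, respectively. ∎

For a policy $\pi$, let $\alpha_i(\pi)$ be the probability of exiting through arm $i$, given the tree route. These numbers sum to one and do not depend on $\theta$.

**Lemma 8.4.** *Under $\mathbb P_0$, draw the parameters of the $K\ge130$ arms independently from a prior $\mathcal Q_0$. Under $\mathbb P_i$, use $\mathcal Q_1$ for arm $i$ instead. Suppose the two mixture laws of $n$ samples from one arm are within $0.03$ in total variation. If a learner with budget $N$ satisfies $\mathbb P_i(\alpha_i(\hat\pi)\ge0.06)\ge2/3$ for every $i$, then $N\ge K(n+1)/2$.*

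*Proof.* Let $\mathcal E_i$ be the event that arm $i$ is queried more than $n$ times, or that $\alpha_i(\hat\pi)\ge0.06$. This event is determined by the first $n$ samples of arm $i$, the sample streams of all other pairs, and the learner's randomness. Hence $\mathbb P_0(\mathcal E_i)\ge2/3-0.03$.

In any run, at most $N/(n+1)+16$ of the events $\mathcal E_i$ occur. So $N/(n+1)+16\ge0.63K$, which proves the claim. ∎

### 8.3 Proof of Proposition 8.1

Take $\zeta=1/(200L)$ and $\eta=16000L\varepsilon/(q\beta)\le1$. Then
$$q\eta\beta\zeta/4=20\varepsilon. \tag{12}$$
Write $\rho_\theta(\pi)$ for the criterion in the MDP with parameter $\theta$. Let $\Psi=\sup_{\pi\in\Pi}\rho_0(\pi)$, which is finite by (C1). Fix $\pi^\circ\in\Pi$ with $\rho_0(\pi^\circ)\ge\Psi-\varepsilon$.

**Step 1: Near-optimal policies break the symmetry.** For a policy in $\Pi$, let $v_j^x(t)$ be the expectation of $g(G)$ when the process is at $e_j^x$ at time $T_0=t$. Define
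$$\sigma_j(t)=v_j^+(t)-v_j^-(t),\qquad v_j^x=\mathbb Ev_j^x(T_0),\qquad\sigma_j=v_j^+-v_j^-.$$
With $\bar a=(a_0+a_1)/2$, the definition of $Z$ gives
$$\big|v_j^x(t)-\bar a-\beta\,\mathbb P(y=k\mid e_j^x,T_0=t)\big|\le\mathbb E[Z\mid T_0=t]. \tag{13}$$

Suppose the entrance sign $x$ is fair and independent of $T_0$. Then the sign $(-1)^kx$ of the decision state is independent of $(k,T)$. A stationary policy bases $y$ on the decision state alone. A Markov policy also sees $T$, which is independent of $k$ when $D_0=D_1$. Under (C3), it follows that $y$ is independent of $k$, so $\mathbb P(y=k)=1/2$. By (13),
$$\big|\tfrac12(v_j^++v_j^-)-\bar a-\beta/2\big|\le0.01\beta. \tag{14}$$

Let $p_j$ be the probability that the chooser $b_j$ selects $+$. This choice occurs at the fixed time $\ell$ and is independent of $T_0$. At $\theta=0$ we therefore have
$$\mathbb E_0g(G)=\mathrm{const}+\frac qd\sum_j\Big[\tfrac12(v_j^++v_j^-)+\tfrac12\big(p_j-\tfrac12\big)\sigma_j\Big], \tag{15}$$
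where the constant does not depend on the policy.

Consider a policy with all $p_j=1$ that selects $y=0$ at $o_j^+$ and $y=1$ at $o_j^-$. It has $y=k$ after $e_j^+$ and $y\ne k$ after $e_j^-$. Hence its $\sigma_j$ are at least $0.98\beta$.

Its return law is within $q$ of that of $\pi^\circ$ in total variation. By (C1) and $\varepsilon\le0.01q\beta$, the value (15) of $\pi^\circ$ is at most $0.02q\beta$ below its value. Using (14) for both policies, the numbers $\sigma_j^\circ$ of $\pi^\circ$ satisfy $\frac1{4d}\sum_j|\sigma_j^\circ|\ge(0.245-0.04)\beta$. That is,
$$\frac1d\sum_j|\sigma_j^\circ|\ge0.82\beta. \tag{16}$$

**Step 2: A good policy identifies the planted arm.** For a row $\theta_i$, write $|\theta_i|_1=d^{-1}\sum_j|\theta_{ij}|$. Call $\theta$ *planted at $i$* if
$$\zeta/4\le|\theta_i|_1\le\zeta,\qquad|\theta_{i'}|_1\le\zeta/100\quad\text{for }i'\ne i. \tag{17}$$
We claim that, for such $\theta$,
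$$\text{some }\pi\in\Pi\text{ has }\rho_\theta(\pi)\ge\Psi+3\varepsilon, \tag{18}$$
$$\text{every }\pi\in\Pi\text{ with }\rho_\theta(\pi)\ge\Psi+2\varepsilon\text{ has }\alpha_i(\pi)\ge0.06. \tag{19}$$

Fix a policy. Let $\alpha_{i'}(t)$ be its probability of exiting through arm $i'$, given the tree route and $T_0=t$. Replacing $0$ by $\theta$ changes only the conditional law of the entrance on the tree route. Hence
$$\mathbb E_\theta g(G)-\mathbb E_0g(G)=\frac{q\eta}4\,\mathbb E\Big[\sum_{i'}\alpha_{i'}(T_0)\frac1d\sum_j\theta_{i'j}\sigma_j(T_0)\Big], \tag{20}$$
$$\mathrm{TV}(F^\pi_\theta,F^\pi_0)\le\frac{q\eta}4\sum_{i'}\alpha_{i'}(\pi)\,|\theta_{i'}|_1. \tag{21}$$
By (13), $|\sigma_j(t)|\le\beta+2\mathbb E[Z\mid T_0=t]$. Combining this with (12), (17), (20), (21) and (C1) gives
$$\rho_\theta(\pi)\le\Psi+20\varepsilon\big(\alpha_i(\pi)+0.01+0.02+0.01\big).$$
The three error terms come from the other arms, from $Z$, and from (C1). This proves (19).

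For (18), observe that three operations preserve the class $\Pi$ and the return law at $\theta=0$ exactly:

- making the policy steer to arm $i$ and always play it;
- permuting its behavior among the blocks;
- exchanging its behavior at $o_j^+$ and $o_j^-$ while replacing $p_j$ by $1-p_j$.

The last operation negates $\sigma_j$. Apply these operations to $\pi^\circ$ so that arm $i$ is always used, the numbers $|\sigma_j|$ are ordered like the $|\theta_{ij}|$, and $\theta_{ij}\sigma_j\ge0$ for all $j$. Chebyshev's sum inequality and (16) give
$$\frac1d\sum_j\theta_{ij}\sigma_j\ge0.82\beta\,|\theta_i|_1.$$
By (20), (21) and (C1), the resulting policy satisfies
$$\rho_\theta(\pi)\ge\Psi-\varepsilon+\frac{q\eta}4\cdot\frac\zeta4\cdot0.81\beta\ge\Psi+3\varepsilon.$$

**Step 3: The planted arm is hard to detect.** Let $\mathcal Q_0$ be $\nu_0^{\otimes d}$ conditioned on $|\theta_i|_1\le\zeta/100$. Let $\mathcal Q_1$ be $\nu_1^{\otimes d}$ conditioned on $\zeta/4\le|\theta_i|_1\le\zeta$.

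Under either product law, $|\theta_i|_1$ has variance at most $\zeta/d$. By Chebyshev's inequality, each conditioning removes probability at most $4\cdot10^4/(d\zeta)$. This is at most $0.01$ for large $S$.

Consider $n$ samples from one arm under the unconditioned priors. Reveal which samples are exits, and which blocks they enter. The law of this information does not depend on $\theta_i$. Given it, the signs observed in different blocks are independent.

Block $j$ receives $n_j\sim\mathrm{Bin}(n,\omega/d)$ signs $x_1,\dots,x_{n_j}$. Under the prior $\nu$, their density relative to uniform signs is
$$\int\prod_l(1+\eta wx_l)\,d\nu(w)=\sum_{I\subseteq[n_j]}\eta^{|I|}\Big(\int w^{|I|}d\nu\Big)\prod_{l\in I}x_l.$$
The moments of $\nu_0$ and $\nu_1$ lie in $[0,1]$ and agree through order $L$. By Parseval's identity, the two laws of these signs are within $\frac12\big(\sum_{h>L}\binom{n_j}h\eta^{2h}\big)^{1/2}$ in total variation.

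Sum over blocks, apply Jensen's inequality, and use $\mathbb E\binom{n_j}h\le(n\omega/d)^h/h!$. The two laws of the $n$ samples are within
$$\frac d2\Big(\sum_{h>L}\frac{(n\omega\eta^2/d)^h}{h!}\Big)^{1/2}. \tag{22}$$
Choose
$$\chi=\tfrac12(50d)^{-2/L},\qquad n=\Big\lfloor\frac{dL\chi}{3\omega\eta^2}\Big\rfloor.$$
Since $h!\ge(h/3)^h$, the $h$th term in (22) is at most $\chi^h$. The sum is then at most $\chi^L\le(50d)^{-2}$, so (22) is at most $0.01$. Under $\mathcal Q_0$ and $\mathcal Q_1$, the distance is at most $0.03$.

**Step 4: Completing the proof.** Under $\mathbb P_i$, the parameter is always planted at $i$. By (18) and (19), every $\varepsilon$-optimal output has $\alpha_i(\hat\pi)\ge0.06$. Lemma 8.4 yields
$$N\ge\frac{K(n+1)}2\ge\frac{KdL\chi}{6\omega\eta^2}.$$
Substitute $K\ge SA/16$, $d\ge S/(44m)$, $\chi\ge S^{-2/L}/5000$, and the values of $\omega$ and $\eta$. ∎

## 9 Proofs of Theorems 3.2 and 3.3

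### 9.1 Proof of Theorem 3.2

**Step 1: The quadratic term.** We apply Proposition 8.1 with constants that do not depend on $\lambda$. Take
$$g(x)=x-\lambda x^2,\quad\beta=\lambda/6,\quad q=10^{-4},\quad F_1=\delta_{1/2},\quad z_0=z_1=0,\quad D_0=1,\quad D_1=\tfrac12.$$
Let $Y_0=\delta_0$, and let $Y_1$ be the law on $\{\pm1\}$ with mean $5\lambda/6$.

For $H\ge10^4$, every return law in the construction has
$$|\bar F-\tfrac12|\le\frac1{2H}+\frac{3q}2\le2\cdot10^{-4}.$$
By (4), the left side of (3) is at most $8\cdot10^{-4}\lambda\,\mathrm{TV}(F,F')$. This proves (C1).

Next, $U(k,0,T_0,T)=0$ and $U(k,1,T_0,T)=\lambda\psi(\gamma^{T+1})$, where $\psi(D)=5D/6-D^2$. We have $\psi(1)=-1/6$, $\psi(1/2)=1/6$, and $|\psi'|\le7/6$ on $[0,1]$. With $a_0=-\beta$ and $a_1=0$, it follows that $Z\le7\beta\,\Xi$. Lemma 8.2 with $\xi=1/700$ gives (C2), with absolute constants $m,M,C$.

Proposition 8.1 now gives the bound in Remark 2. Taking $L=\lceil\log S\rceil$ gives
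$$N\ge\frac{c\lambda^2S^2AH}{\varepsilon^2\log S}.$$

**Step 2: The linear term.** If $\lambda>1/2$, Step 1 already proves the theorem. Assume $\lambda\le1/2$.

Use only the tree, rooted at $s_0$. Each arm is exited with probability $1/H$ per step. An exit through arm $i$ leads to an absorbing state whose reward is $\pm1$ with mean $\theta_i\ge0$. Let $T$ be the absorption time, and put
$$D=\mathbb E\gamma^T=\frac{\gamma^{\ell+1}}{1+\gamma}\ge\frac14.$$
Under a stationary policy, the exit arm is independent of $T$. With $\bar\theta=\sum_i\alpha_i(\pi)\theta_i$,
$$J_\lambda(\pi)=(1-\lambda)D\bar\theta+\lambda D^2\bar\theta^2-\lambda\mathbb E\gamma^{2T}.$$
Take $\mathcal Q_0=\delta_0$ and $\mathcal Q_1=\delta_{16\varepsilon}$. Under $\mathbb P_i$, a policy loses at least $2\varepsilon(1-\alpha_i(\pi))$. So an $\varepsilon$-optimal policy has $\alpha_i(\pi)\ge1/2$.

The divergence between the two laws of one sample is at most $(16\varepsilon)^2/H$. By Pinsker's inequality, Lemma 8.4 applies with $n=\lfloor10^{-3}H/(16\varepsilon)^2\rfloor$. It gives $N\ge cSAH/\varepsilon^2$. Averaging the two lower bounds proves the theorem. ∎

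### 9.2 Proof of Theorem 3.3

For (i), maximize $\hat V^\pi(s_0)$ over stationary policies with $\hat\Lambda^\pi(s_0)\le\Lambda_0+\varepsilon/2$. By Lemma 7.1, all variances are estimated within $\varepsilon/2$ and all means within $\varepsilon/8$. An optimizer of (1) is therefore empirically feasible, and the output has both stated properties.

For (ii), use the instances in Step 1 of Section 9.1 with $\lambda=1$ and $L=\lceil\log S\rceil$. Then $\rho(\pi)=-\Lambda^\pi(s_0)$. Set $\Lambda_0=-\Psi-3\varepsilon$, which does not depend on $\theta$.

By (18), every planted instance is feasible. By (19), on an instance planted at $i$, every stationary policy of variance at most $\Lambda_0+\varepsilon$ has $\alpha_i(\pi)\ge0.06$. Steps 3 and 4 of Section 8.3 give the lower bound. ∎

## 10 Proof of Theorem 4.1

Call a map $\varphi(x)=(1-D)z+Dx$ *admissible* if $D\in(0,1]$ and $z\in[-1,1]$. The next lemma is a local form of the classical characterization of translation-invariant preferences (Pfanzagl, 1959).

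**Lemma 10.1.** *If $g$ is continuous and not affine, there are admissible $\varphi_0,\varphi_1$ such that $1$, $g\circ\varphi_0$ and $g\circ\varphi_1$ are linearly independent on $[-1,1]$. If $g$ is not exponential, both maps can be taken with $D=1/2$.*

*Proof.* If $g$ is exponential, take $\varphi_0(x)=x$ and $\varphi_1(x)=x/2$.

Otherwise, suppose no pair with $D=1/2$ works. Then the functions $x\mapsto g(a+x)-g(a)$ on $[0,1]$, indexed by $a\in[-1,0]$, are pairwise linearly dependent. Since $g$ is not constant,
$$g(a+x)-g(a)=f(a)h(x)$$
for continuous functions $f,h$, neither identically zero.

Integrate in $a$ against a smooth function $\psi$, compactly supported in $(-1,0)$, with $\int\psi f\ne0$. The left side becomes smooth in $x$, so $h$ is smooth. The displayed identity then shows that $g$ and $f$ are smooth. Differentiating gives
$$g'(a+x)=f(a)h'(x),\qquad f'(a)h'(x)=g''(a+x)=f(a)h''(x).$$
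Choosing $a$ with $f(a)\ne0$ shows that $h''=bh'$ for a constant $b$. Hence $g''=bg'$ on $[-1,1]$. So $g$ is affine or exponential, a contradiction. ∎

**Step 1: Choosing the lotteries.** Take $\varphi_k(x)=(1-D_k)z_k+D_kx$ from Lemma 10.1. Condition (C3) then holds in both cases (i) and (ii).

By linear independence, there is a signed measure $\mu$ on three points with
$$\int1\,d\mu=0,\qquad\int g\circ\varphi_0\,d\mu=1,\qquad\int g\circ\varphi_1\,d\mu=-1.$$
Write $\mu=(Y_0-Y_1)/\beta$, where $Y_0,Y_1$ are probability laws and $\beta>0$. With $a_k=\int g\circ\varphi_k\,dY_{1-k}$,
$$\int g\circ\varphi_k\,dY_y=a_k+\beta\mathbf 1\{y=k\}.$$
By (11), $|G-\varphi_k(Y)|\le\Xi$. Since $g$ is bounded and uniformly continuous, $Z\le\beta/200+C_g\Xi$ for a constant $C_g$. Lemma 8.2 gives (C2).

**Step 2: Choosing the background.** Let $F_0$ be a law at which $g$ is an influence function. Every return law in the construction is within $W_1(F_0,F_1)+1/H+2q$ of $F_0$ in $W_1$. Take a finitely supported $F_1$ close to $F_0$, take $q$ small, and take $H$ large. Then (3), with $\xi=\beta/100$, gives (C1).

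**Step 3: Completing the proof.** All these choices depend only on $\rho$. Proposition 8.1 with $L=\lceil\log S\rceil$ proves (i) and (ii).

For (iii), take $\delta=1/3$ and $n$ of order $H(S+\log A)/\varepsilon^2$ samples per pair. By Lemma 7.1 and the Lipschitz property, $|\rho(\hat F^\pi)-\rho(F^\pi)|\le\varepsilon/4$ for every $\pi\in\Pi$. Any policy within $\varepsilon/2$ of the empirical supremum is then $\varepsilon$-optimal. ∎
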